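# The Price of a Fixed Gaussian Prior in Biased Affine Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the mean of a Gaussian distribution with known covariance $\Sigma$ lies in an ellipsoid with matrix $F$, the Deepest Minimum Criterion (DMC) and Min-Max (MM) affine estimators are Bayes estimators, but their priors change with the sample size. This paper studies how much of their reduction in mean squared error is kept by a single Gaussian prior whose posterior mean must dominate the sample mean, on the ellipsoid, at every sample size. If $\Sigma$ and $F$ commute and the ellipsoid has at most $J$ distinct semi-axes, the large-sample fractions that can be guaranteed over all dimensions are exactly $(2v_J)^{-2}$ for DMC and $(2v_J)^{-1}$ for MM, where $v_0=0$ and $v_k=(1+v_{k-1}^2)/2$. They decrease to $1/4$ and $1/2$. They are achieved in closed form, and the converse holds for all Gaussian priors. Without commutativity, the DMC fraction that can be guaranteed is strictly smaller, and lies between $1/16$ and $49/225$. Finally, for arbitrary $\Sigma$ and $F$, one prior is shown to keep a small absolute fraction of the DMC reduction at every sample size and every point of the ellipsoid.**

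***Index Terms*—Affine bias, Bayesian estimation, biased estimation, domination, ellipsoidal constraints, lower bounds, prior selection.**

## I. Introduction

If a parameter is known to lie in an ellipsoid, an affine transformation of an unbiased estimator can lower the mean squared error (MSE) throughout that ellipsoid. Gama, Casaglia and Cernuschi-Frías [1] compare three such transformations: the Deepest Minimum Criterion (DMC) [2], the Min-Max (MM) strategy [3] and the Linear Matrix Inequality (LMI) strategy [4]. They give closed forms for all three and identify them with posterior means under Gaussian priors, a connection that for MM is also found in [5]. On this basis, ([1], Section VI) proposes to derive the prior from the ellipsoid.

The prior so obtained is tied to one sample size. If it is held fixed while samples accumulate, its posterior mean can be worse than the sample mean at points of the ellipsoid. A prior will be called *safe* if this happens at no sample size. The question is how close a safe prior can come to the performance established in [1].

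One safe prior follows from known results. The matrix domination condition behind the LMI strategy, which is classical in ridge regression [6], holds at all sample sizes for the prior covariance $F^{-1}/2$. However, in dimension $M$ this prior may keep only a fraction $1/M$ of the DMC reduction. A related question has been studied in nonparametric estimation, where the least favorable prior of Pinsker [7] depends on the noise level and Zhao [8] showed that fixed Gaussian priors attain the minimax rate on Sobolev ellipsoids. Those results concern the size of the total risk, whereas here the object is the difference from the risk of the unbiased estimator, including its sign. Berger [9] combines a Gaussian prior with domination by passing to nonlinear estimators, at a given noise level.

Four results are obtained. First, when $\Sigma$ and $F$ commute, safe priors are given in closed form that keep, for large samples, more than $1/4$ of the DMC reduction or more than $1/2$ of the MM reduction (Section III-A). Second, a lower bound on the MSE of all safe Gaussian priors shows that the constants are sharp for each number of distinct semi-axes, when the dimension is unrestricted (Section III-B). Third, lack of commutativity is shown to lower the guaranteed DMC fraction, but not below $1/16$ (Section IV-A). Fourth, a dimension-free guarantee is proved for all sample sizes at once and arbitrary $\Sigma$ and $F$ (Section IV-B).

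Section II states the problem and the basic construction. Section V gives a numerical example and Section VI concludes.

Throughout, s.p.d. and s.p.s. abbreviate symmetric positive definite and semidefinite, and $X\le Y$ means that $Y-X$ is s.p.s. The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|$. The function $\psi$ is defined by $\psi(b)=2b-b^2$ for $0\le b\le1$ and $\psi(b)=1$ for $b>1$, so that $\min(1,b)\le\psi(b)\le2b$.

## II. Affine Estimation With a Fixed Prior

Let $m_n$ be the mean of $n$ independent $\mathcal N(\theta,\Sigma)$ samples in $\mathbb R^M$, and put $t=1/n$. After a translation, the validation-ellipsoid is $\mathcal V=\{\theta:\theta^TF\theta\le1\}$. Both $\Sigma$ and $F$ are known and s.p.d.

The *gain* of the estimator $(I-B)m_n+c$ is the MSE of $m_n$ minus its own MSE. It equals

$$G_t(B)-|B\theta-c|^2,\qquad G_t(B)=t\,\mathrm{tr}[2B\Sigma-B\Sigma B^T].\tag{1}$$

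Let $\beta(B)=\|BF^{-1/2}\|$. Since $\mathcal V=-\mathcal V$, the maximum of $|B\theta-c|$ over $\mathcal V$ is at least $\beta(B)$, with equality for $c=0$. The peak gain of the DMC estimator and the worst-case gain of the MM estimator are therefore

$$\Delta_n^D=\max\{G_t(B):\beta(B)^2\le G_t(B)\},\qquad \Delta_n^M=\max_B\,[G_t(B)-\beta(B)^2].$$

Put $L=(\Sigma F\Sigma)^{1/2}$ and $T=\mathrm{tr}\,L$. If $F\le nI/\mathrm{tr}\,\Sigma$, which holds for all large $n$, then ([1], (30), (32), (33)) give

$$n^2\Delta_n^D=\frac{4T^2}{(1+\mathrm{tr}[\Sigma F]/n)^2},\qquad n^2\Delta_n^M=\frac{T^2}{1+\mathrm{tr}[\Sigma F]/n}.\tag{2}$$

Two facts will be used repeatedly:

$$\beta(B)=\|B\Sigma L^{-1}\|,\qquad N\ge0\ \text{ and }\ \|NL^{-1}\|\le y\ \Longrightarrow\ N\le yL.\tag{3}$$

The first follows from $L^{-2}=\Sigma^{-1}F^{-1}\Sigma^{-1}$. The second follows from $N^2\le y^2L^2$ and the monotonicity of the matrix square root.

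For a prior $\mathcal N(\theta_0,\Sigma_0)$, with $\Sigma_0$ s.p.d., the posterior mean is affine with

$$B_n=t\Sigma(\Sigma_0+t\Sigma)^{-1},\qquad c=B_n\theta_0.$$

Its gain is denoted by $\Delta_n(\theta)$.

*Fixed Prior Problem:* A prior is *safe* if $\Delta_n(\theta)\ge0$ for all $\theta\in\mathcal V$ and all $n\ge1$. Among safe Gaussian priors, maximize either of the efficiencies

$$\eta_D=\lim_{n\to\infty}\frac{\max_{\mathcal V}\Delta_n}{\Delta_n^D},\qquad \eta_M=\lim_{n\to\infty}\frac{\min_{\mathcal V}\Delta_n}{\Delta_n^M}.$$

For $\theta_0=0$ the gain is $\mathrm{tr}[B_n(2\Sigma_0+t\Sigma-\theta\theta^T)B_n^T]$. Hence $\Sigma_0=F^{-1}/2$ is safe. Its efficiency is $\eta_D=\mathrm{tr}[L^2]/T^2$, which equals $1/M$ when $L$ is a multiple of $I$.

### A. Priors Built From Modes

A *mode* is a pair $(u,w)$ with $|u|=1$ and $0<w\le1/|L^{-1}u|$. Its *weight* is $w$, its *variance* is $\sigma=1/(u^T\Sigma^{-1}u)$, and its *semi-axis* is $a=\sigma/w$. A *family* is a nonempty set of modes with $u_i^T\Sigma^{-1}u_j=0$ for $i\ne j$. Two modes of a family are *decoupled* if, in addition,

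$$u_i^Tu_j=u_i^TL^{-2}u_j=0.$$

A family is decoupled if all its pairs are. Given a family and numbers $r_i>0$, define for $t>0$

$$b_i(t)=\frac{t}{r_i+t},\quad B(t)=\sum_ib_i(t)\sigma_iu_iu_i^T\Sigma^{-1},\quad g(t)=t\sum_i\sigma_i\psi(b_i(t)).\tag{4}$$

*Lemma 1:* ***From Modes to Priors.***

(a) $G_t(B(t))=g(t)$, and $g(t)/t^2$ is nonincreasing. For a decoupled family, $\beta(B(t))\le\max_ia_ib_i(t)$.

(b) If the $u_i$ form a basis, the centered prior with $\Sigma_0=\sum_ir_i\sigma_iu_iu_i^T$ has $B_n=B(1/n)$.

(c) For any family, $\varepsilon>0$ and $0<\delta\le1$, there is a centered Gaussian prior such that, for all $n\ge1$ and $t=1/n$,

$$G_t(B_n)\ge g(\delta t)/\delta,\qquad \beta(B_n)\le\beta(B(\delta t))+\varepsilon\sqrt{g(\delta t)}.$$

*Proof:* The identity in (a) follows by substituting (4) in (1). Monotonicity follows from

$$g(t)/t^2=\sum_i\sigma_i\left[(r_i+t)^{-1}+r_i(r_i+t)^{-2}\right].$$

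Also, $B(t)\Sigma L^{-1}=\sum_ib_i\sigma_iu_i(L^{-1}u_i)^T$. For a decoupled family, both $\{u_i\}$ and $\{L^{-1}u_i\}$ are orthogonal systems, which gives the bound on $\beta$.

For a basis, $\Sigma=\sum_i\sigma_iu_iu_i^T$, and (b) follows.

For (c), complete the family to a $\Sigma^{-1}$-orthogonal basis and give all new vectors the same value $r$. Take the covariance in (b) divided by $\delta$. Then $B_n$ is the matrix (4) of the completed family, evaluated at $\delta t$. The new vectors contribute nonnegative terms to $G_t$, and at most $C\delta t/r$ to $\beta$, with $C$ independent of $r$ and $t$. Since $\sqrt{g(\delta t)}\ge\delta t\sqrt{g(1)}$, it suffices to take $r$ large. □

### B. Choice of the Prior Variances

The numbers $r_i$ will depend only on the semi-axes. For the purpose of computing them, merge modes of equal semi-axis by adding their weights and their variances. This leaves $g$ unchanged. Let the resulting semi-axes be $a_1>\dots>a_J$, with weights $w_k$, and put $W_k=w_1+\dots+w_k$ and $W=W_J$. Define

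$$x_0=0,\qquad x_k=w_k+\sqrt{w_k^2+x_{k-1}^2}.\tag{5}$$

The $x_k$ increase and satisfy

$$x_k^2=x_{k-1}^2+2w_kx_k=2\sum_{i\le k}w_ix_i.\tag{6}$$

Define also

$$v_0=0,\qquad v_k=(1+v_{k-1}^2)/2.$$

This is the sequence $0,\frac12,\frac58,\frac{89}{128},\dots$ of Moser's optimal stopping problem [10]. It increases to $1$. Two rules will be used:

$$\text{DMC rule: }\ r_k=\frac{a_k}{x_k};\qquad \text{MM rule: }\ r_k=\frac{a_k}{\min(x_k,m)},\quad m=\frac{W}{2v_J}.$$

Both are designed so that the bias of each mode is paid for by the modes whose semi-axes are at least as long.

*Lemma 2:* ***Properties of the Rules.***

(a) $x_k/2\le W_k\le v_kx_k$. For every $J$ there are positive weights, called *extremal*, with $W_k=v_kx_k$ for all $k\le J$.

(b) Under either rule, $a_kb_k(t)\le\min\{\sqrt{g(t)},\,tx_k\}$ for all $k$ and all $t>0$.

(c) As $t\to0$, the DMC rule gives $\lim g(t)/t^2\ge W^2/v_J^2$, and the MM rule gives

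$$\lim\,[g(t)-\max_ka_k^2b_k(t)^2]/t^2\ge W^2/(2v_J).$$

(d) Under the DMC rule, if $\mu>0$ and $t\sum_k\sigma_k\psi(\mu/a_k)\ge\mu^2$, then $g(t)\ge4\mu^2/17$.

*Proof:* (a) The first inequality follows from (6). For the second, let $\rho=x_{k-1}/x_k$. By (6) and induction,

$$\frac{W_k}{x_k}\le v_{k-1}\rho+\frac{1-\rho^2}{2}=v_k-\frac{(\rho-v_{k-1})^2}{2}.$$

Equality holds throughout if $x_1=1$, $x_k=x_{k-1}/v_{k-1}$ for $k\ge2$, and $w_k=(x_k^2-x_{k-1}^2)/(2x_k)$.

(b) Write $r_k=a_k/\bar x_k$. Under either rule $\bar x_k$ is nondecreasing and $\bar x_k/x_k\le1$ is nonincreasing. Hence $r_k$ decreases, and (6) gives $2\sum_{i\le k}w_i\bar x_i\ge x_k\bar x_k\ge\bar x_k^2$. Therefore

$$g(t)=t^2\sum_iw_i\bar x_i\frac{r_i(2r_i+t)}{(r_i+t)^2}\ge2t^2\sum_{i\le k}w_i\bar x_i\Big(\frac{r_k}{r_k+t}\Big)^2\ge\Big(\frac{t\bar x_kr_k}{r_k+t}\Big)^2.$$

The last expression equals $a_k^2b_k(t)^2$ and is at most $t^2x_k^2$.

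(c) The first limit is $x_J^2$, so (a) applies. For the second, (a) gives $m<x_J$, so $x_k\le m<x_{k+1}$ for some $0\le k<J$. With $W_0=0$, the limit is

$$x_k^2+2m(W-W_k)-m^2\ge2mW-(1+v_k^2)m^2\ge2mW-2v_Jm^2=\frac{W^2}{2v_J}.$$

(d) First, for all $z,\alpha>0$,

$$\psi\Big(\frac{z}{z+\alpha}\Big)\ge\frac8{17}\min(2z,1)\,\psi(1/\alpha).\tag{7}$$

The left side is concave and increasing in $z$ and vanishes at $0$, so it suffices to check $z=1/2$. There it equals $(1+4\alpha)/(1+2\alpha)^2$, which is at least $5/9$ for $\alpha\le1$. For $\alpha\ge1$, (7) reduces to $\alpha(4\alpha^2-15\alpha+16)+8\ge0$, and the quadratic factor has no real roots.

Now put $\gamma_k=t\sigma_k\psi(\mu/a_k)/\mu^2\le2tw_k/\mu$ and $\Gamma_k=\sum_{i\le k}\gamma_i$. Then $\Gamma_J\ge1$ by hypothesis, and $\Gamma_k\le2tx_k/\mu$ by (a). Applying (7) with $z=tx_k/\mu$ and $\alpha=a_k/\mu$ gives

$$\frac{g(t)}{\mu^2}\ge\frac8{17}\sum_k\gamma_k\min(\Gamma_k,1)\ge\frac8{17}\int_0^1s\,ds=\frac4{17}.\qquad\square$$

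## III. The Commuting Case

### A. Closed Form Safe Priors

*Theorem 1:* ***Safe Priors for Commuting Matrices.*** Let $\Sigma F=F\Sigma$, and let $F=\sum_{k=1}^Ja_k^{-2}P_k$ be the spectral decomposition of $F$, with $a_1>\dots>a_J$. Put $w_k=\mathrm{tr}[\Sigma P_k]/a_k$. Under either rule, the centered prior with covariance

$$\Sigma_0=\sum_{k=1}^Jr_k\Sigma P_k\tag{8}$$

is safe. The MM rule gives $\eta_M\ge(2v_J)^{-1}$. The DMC rule gives $\eta_D\ge(2v_J)^{-2}$ and, in addition,

$$\Delta_n(0)\ge\tfrac4{17}\Delta_n^D\quad\text{for every }n\ge1.\tag{9}$$

*Proof:* Here $L=\Sigma F^{1/2}$. A common orthonormal eigenbasis, weighted by the eigenvalues of $L$, is a decoupled family. Its semi-axes are those of $\mathcal V$, and $W=T$. Safety follows from Lemma 1(a), (b) and Lemma 2(b). The efficiencies follow from Lemma 2(c) and (2).

For (9), let $\mu^2=\Delta_n^D$ and write the DMC matrix $B$ in the eigenbasis. Since $\beta(B)\le\mu$, its diagonal entries satisfy $|B_{ii}|\le\mu/a_i$, where $i$ now indexes the eigenvectors. Thus

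$$\mu^2=G_t(B)\le t\sum_i\sigma_i(2B_{ii}-B_{ii}^2)\le t\sum_i\sigma_i\psi(\mu/a_i),$$

and Lemma 2(d) applies. □

Since $2v_J=1+v_{J-1}^2$, the guaranteed limiting gains are those of (2) with the vanishing term $\mathrm{tr}[\Sigma F]/n$ replaced by $v_{J-1}^2$. It is shown next that this loss is unavoidable.

### B. The Lower Bound

Fix an s.p.d. matrix $L$ and an orthogonal decomposition $\mathbb R^M=H_1\oplus\dots\oplus H_p$, with projectors $P_k$. Write $H_{>k}=H_{k+1}\oplus\dots\oplus H_p$. For an integer $R\ge2$, set

$$\Sigma=\sum_kR^{1-2k}P_k,\qquad F=\Sigma^{-1}L^2\Sigma^{-1}.\tag{10}$$

Then $(\Sigma F\Sigma)^{1/2}=L$ for every $R$. Call $0\le X_1\le\dots\le X_p$ a *chain* if, with $y_k=\|X_kL^{-1}\|$,

1. $X_k$ vanishes on $H_{>k}$;
2. $\mathrm{rank}(X_l-X_k)\le\dim H_{>k}$ for $l\ge k$;
3. $y_k^2\le2\,\mathrm{tr}\,X_k$.

By (3), condition 3 gives $y_k^2\le2y_kT$, and so

$$X_k\le y_kL\le2TL.\tag{11}$$

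*Lemma 3:* ***Separated Noise Levels.*** Let $\eta_D(R)$ and $\eta_M(R)$ be the suprema of the efficiencies of safe Gaussian priors for (10). Then, with suprema taken over chains,

$$\limsup_{R\to\infty}\eta_D(R)\le\sup\frac{2\,\mathrm{tr}\,X_p}{4T^2},\qquad\limsup_{R\to\infty}\eta_M(R)\le\sup\frac{2\,\mathrm{tr}\,X_p-y_p^2}{T^2}.$$

*Proof:* For a safe prior put

$$Y_n=nB_n\Sigma=(\Sigma^{-1}\Sigma_0\Sigma^{-1}+\Sigma^{-1}/n)^{-1}.$$

These matrices increase to a limit $Y_\infty$ and satisfy $Y_n\le n\Sigma$. By (1) and (3),

$$n\beta(B_n)=\|Y_nL^{-1}\|,\qquad n^2G_t(B_n)=2\,\mathrm{tr}\,Y_n-\mathrm{tr}[Y_n\Sigma^{-1}Y_n]/n.$$

Whatever the prior mean, safety implies $\|Y_nL^{-1}\|^2\le2\,\mathrm{tr}\,Y_n$, and hence $Y_n\le2TL$. Moreover, by (2),

$$\eta_D\le\frac{2\,\mathrm{tr}\,Y_\infty}{4T^2},\qquad\eta_M\le\frac{2\,\mathrm{tr}\,Y_\infty-\|Y_\infty L^{-1}\|^2}{T^2}.\tag{12}$$

Let $n_k=R^{2k}$, and take any sequence of safe priors with $R\to\infty$. Along a subsequence, $Y_{n_k}\to X_k$ for every $k$. The limits are ordered and satisfy condition 3. Condition 1 holds because $P_iY_{n_k}P_i\le P_i/R$ for $i>k$.

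For $n\ge n_k$, write

$$Y_{n_k}^{-1}-Y_n^{-1}=(1/n_k-1/n)\Sigma^{-1}=E_1+E_2,$$

where $E_2$ is the part supported on $H_{>k}$. Both parts are s.p.s., and $\|E_1\|\le1/R$. Put $\tilde Y=(Y_n^{-1}+E_2)^{-1}\le Y_n$. Then

$$Y_n-Y_{n_k}=Y_nE_2\tilde Y+\tilde YE_1Y_{n_k}.$$

The first term has rank at most $\dim H_{>k}$, and the second has norm at most $4T^2\|L\|^2/R$. Passing to the limit gives condition 2. For $k=p$ the first term vanishes, so $Y_\infty\to X_p$. The claim follows from (12). □

One more observation is needed. If $S_0\ge0$ and nonnegative numbers $y_k$ satisfy $y_k^2\le S_k:=S_0+2\sum_{i\le k}w_iy_i$ for all $k$, then

$$\sqrt{S_k}\le x_k+\sqrt{S_0}.\tag{13}$$

Indeed, $S_k\le S_{k-1}+2w_k\sqrt{S_k}$ gives $\sqrt{S_k}\le w_k+\sqrt{w_k^2+S_{k-1}}$. The right side is increasing and 1-Lipschitz in $\sqrt{S_{k-1}}$, so (13) follows from (5) by induction.

*Theorem 2:* ***Sharpness.*** For every $J\ge1$ and $\varepsilon>0$, there are a dimension $M$ and diagonal matrices $\Sigma,F$, with $F$ having at most $J$ distinct eigenvalues, such that every safe Gaussian prior satisfies

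$$\eta_D\le(2v_J)^{-2}+\varepsilon.$$

There is also such a pair for which every safe Gaussian prior satisfies $\eta_M\le(2v_J)^{-1}+\varepsilon$. The prior need not be centered or diagonal.

*Proof:* Fix positive weights $w_1,\dots,w_J$ and a small $\gamma>0$. Take $p=J$ and coordinate subspaces $H_k$ whose dimensions $d_k$ satisfy $\dim H_{>k}\le\gamma d_k$. Use (10) with

$$L=\sum_k(w_k/d_k)P_k,$$

so that $T=W_J$.

Consider any chain, and let $i\le k$. By (11), $\mathrm{tr}[P_iX_i]\le w_iy_i$. The s.p.s. matrix $P_i(X_k-X_i)P_i$ has rank at most $\gamma d_i$ and norm at most $2Tw_i/d_i$. Its trace is therefore at most $2\gamma Tw_i$. Summing over $i\le k$ and using conditions 1 and 3,

$$y_k^2\le2\,\mathrm{tr}\,X_k\le4\gamma T^2+2\sum_{i\le k}w_iy_i=:S_k.$$

By (13),

$$2\,\mathrm{tr}\,X_J\le(x_J+2T\sqrt\gamma)^2,\tag{14}$$

$$2\,\mathrm{tr}\,X_J-y_J^2\le S_{J-1}+w_J^2\le(x_{J-1}+2T\sqrt\gamma)^2+w_J^2.\tag{15}$$

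For DMC, take extremal weights, so that $x_J=T/v_J$. Lemma 3 and (14) give the claim when $\gamma$ is small and $R$ is large.

For MM the case $J=1$ is trivial, since $\eta_M\le1$. Otherwise take $w_1,\dots,w_{J-1}$ extremal and $w_J=x_{J-1}/v_{J-1}$. Then $T=2v_Jw_J$ and $x_{J-1}^2+w_J^2=2v_Jw_J^2=T^2/(2v_J)$. Lemma 3 and (15) complete the proof. □

The dimension-free constants for commuting matrices are thus exactly $1/4$ and $1/2$. It also follows that $4/17$ in (9) cannot be raised above $1/4$. The examples are ill-conditioned, their dimension grows as $\varepsilon\to0$, and they use safety at sample sizes below those for which (2) applies. Sharpness is claimed for each $J$, and not for each fixed $M$.

## IV. The General Case

### A. Large-Sample Efficiency

When $\Sigma$ and $F$ do not commute, no basis is decoupled. A decoupled family can nevertheless retain half of $T$.

*Theorem 3:* ***The Cost of Noncommutativity.***

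(a) For all s.p.d. $\Sigma,F$, there is a safe Gaussian prior with $\eta_D>1/16$, and one with $\eta_M>1/8$.

(b) For every $\varepsilon>0$, there are $M,\Sigma,F$ such that every safe Gaussian prior has $\eta_D\le49/225+\varepsilon$.

*Proof:* (a) Let $\ell_1\ge\dots\ge\ell_M$ be the eigenvalues of $L$, and set $U_1=\mathbb R^M$. For $2k-1\le M$, let $u_k$ minimize $|L^{-1}u|$ over the unit vectors of $U_k$. Give it the weight $1/|L^{-1}u_k|$, and set

$$U_{k+1}=\{u\in U_k:\ u^Tu_k=u^T\Sigma^{-1}u_k=0\}.$$

The vector $u_k$ is an eigenvector of the compression of $L^{-2}$ to $U_k$. Hence $u^TL^{-2}u_k=0$ on $U_{k+1}$, and the family is decoupled.

Since $U_k$ has codimension at most $2k-2$, it meets the span of the first $2k-1$ eigenvectors of $L$ nontrivially. The $k$th weight is thus at least $\ell_{2k-1}$, and $W\ge T/2$.

Apply either rule, followed by Lemma 1(c) with $\delta=(1+\varepsilon)^{-2}$. The prior is safe by Lemma 1(a) and Lemma 2(b). As $\varepsilon\to0$, Lemma 2(c) gives lower bounds on the efficiencies that tend to $1/(16v_J^2)$ and $1/(8v_J)$, where $J$ counts the distinct semi-axes of the family. Since $v_J<1$, a small $\varepsilon$ suffices.

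(b) Take extremal weights $w_1,\dots,w_J$ and $p=2J$. Let $H_{2j-1}$ and $H_{2j}$ both have dimension $d_j$, with $\dim H_{>2j}\le\gamma d_j$. Let $Q_j$ project onto $H_{2j-1}\oplus H_{2j}$. Use (10) with $L$ block diagonal, its $j$th block being

$$\frac{w_j}{15d_j}\Lambda_j,\qquad\Lambda_j=\begin{pmatrix}11I&3I\\3I&4I\end{pmatrix}.$$

Again $T=W_J$.

Given a chain, put $z_j=\max(y_{2j-1},y_{2j})$ and $c_j=z_jw_j/(15d_j)$. Let $X'$ and $X$ be the compressions of $X_{2j-1}$ and $X_{2j}$ to the $j$th block. By (11), $X\le c_j\Lambda_j$.

The range of $X'$ lies in $H_{2j-1}$, where $|\Lambda_j^{-1}u|=|u|/7$. Since $L$ commutes with $Q_j$, also $\|\Lambda_j^{-1}X'\|\le c_j$. The eigenvalues of $X'$ are therefore at most $7c_j$, and

$$c_j\Lambda_j-X'\ge c_j\begin{pmatrix}4I&3I\\3I&4I\end{pmatrix}\ge c_jI.$$

By condition 2, $X-X'$ has rank at most $(1+\gamma)d_j$, so its kernel in the block has dimension at least $(1-\gamma)d_j$. On unit vectors of this kernel, the quadratic form of the s.p.s. matrix $c_j\Lambda_j-X$ is at least $c_j$. Hence

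$$\mathrm{tr}\,X\le15c_jd_j-(1-\gamma)c_jd_j=\kappa w_jz_j,\qquad\kappa=\frac{14+\gamma}{15}.$$

For $k\ge j$, the matrix $Q_j(X_{2k}-X_{2j})Q_j$ has rank at most $\gamma d_j$ and norm at most $2Tw_j/d_j$. As in Theorem 2,

$$z_k^2\le2\,\mathrm{tr}\,X_{2k}\le4\gamma T^2+2\sum_{j\le k}\kappa w_jz_j.$$

Applying (13) with weights $\kappa w_j$ gives $2\,\mathrm{tr}\,X_{2J}\le T^2(\kappa/v_J+2\sqrt\gamma)^2$. Take $J$ large, $\gamma$ small and then $R$ large. The claim follows from Lemma 3, since $(14/15)^2/4=49/225$. □

### B. A Guarantee at Every Sample Size

The family used in Theorem 3(a) is selected for large samples, and may omit directions that matter at other sample sizes. The next construction serves all sample sizes by decoupling only some pairs of modes. Its constant has not been optimized.

*Theorem 4:* ***Simultaneous Efficiency.*** For every $M$ and all s.p.d. $\Sigma,F$, there is a centered Gaussian prior such that

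$$\Delta_n(\theta)\ge10^{-9}\,\Delta_n^D\qquad\text{for all }\theta\in\mathcal V\text{ and all }n\ge1.$$

*Proof:* *Step 1: A bound on the DMC gain.* For $\mu\ge0$ define

$$K(\mu)=\max\{\mathrm{tr}\,N:\ 0\le N\le\Sigma,\ \|NL^{-1}\|\le\mu\}.\tag{16}$$

This function is concave, nondecreasing and bounded. By (3), it equals $\mu T$ for small $\mu$.

Consider maximizing $G_t(B)$ subject to $B^TB\le\mu^2F$, that is, $\beta(B)\le\mu$. For $\mu>0$ this is a strictly feasible convex problem. Its Karush-Kuhn-Tucker conditions give $(I-B)\Sigma=B\Pi$ for some s.p.s. $\Pi$. Then $N=B\Sigma=\Sigma(\Sigma+\Pi)^{-1}\Sigma$ is feasible in (16), and the maximum is at most $2tK(\mu)$. In particular, $\Delta_n^D\le2tK(\sqrt{\Delta_n^D})$. Since $K(\mu)/\mu^2$ decreases strictly from $\infty$ to $0$,

$$\Delta_n^D\le\mu_*^2,\quad\text{where }\mu_*>0\text{ solves }\mu_*^2=2tK(\mu_*).\tag{17}$$

*Step 2: A finite set of scales.* The following discretization of a concave function is standard in interpolation theory [11]. Choose $\mu_1>0$ with $K(\mu_1)=\mu_1T$. Given $\mu_j$, let $\mu_{j+1}$ be the least $\mu>\mu_j$ such that

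$$K(\mu)\ge2K(\mu_j)\quad\text{and}\quad\frac{K(\mu)}{\mu}\le\frac{K(\mu_j)}{2\mu_j}.\tag{18}$$

Stop when no such $\mu$ exists. The sequence $\mu_1,\dots,\mu_p$ is finite, and $\mu_{j+1}\ge4\mu_j$. For every $\mu>0$,

$$K(\mu)\le2\max_jK(\mu_j)\min(1,\mu/\mu_j).\tag{19}$$

Below $\mu_1$ this is immediate. Above $\mu_p$, stopping implies $K<2K(\mu_p)$. On $[\mu_j,\mu_{j+1}]$ it follows from the monotonicity of $K(\mu)$ and $K(\mu)/\mu$, because one of the inequalities (18) is an equality at $\mu_{j+1}$.

Put $\mu_0=0$ and $\mu_{p+1}=\infty$. A mode is of *class* $j$ if its semi-axis lies in $[\mu_j,\mu_{j+1})$.

*Step 3: Selection of the modes.* A family will be built with the following property:

(P) Two modes are decoupled whenever they have the same class, or their variances differ by a factor of at most $4$.

Let $N_j$ attain $K(\mu_j)$, and let $s_{j1}\ge s_{j2}\ge\cdots$ be its positive eigenvalues. Start with no modes, and visit the pairs $(j,k)$ in nonincreasing order of $s_{jk}/\mu_j$. During the visit to $(j,k)$, put

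$$s=s_{jk},\qquad\omega=s/(3\mu_j).$$

Call a selected mode *large* if its variance is at least $s/12$, and *small* otherwise. As long as there are fewer than $k/3$ large modes, a new large mode of weight $\omega$ is added as follows. By the order of the visits, all modes already selected have weight at least $\omega$.

Let $U$ be the span of the first $k$ eigenvectors of $N_j$. Each $z\in U$ equals $N_jy$ with $|y|\le|z|/s$. Since $N_j\Sigma^{-1}N_j\le N_j$ and $\|L^{-1}N_j\|\le\mu_j$,

$$z^T\Sigma^{-1}z\le|z|^2/s,\qquad|L^{-1}z|\le|z|/(3\omega).$$

Let $Pz=\sum_ic_iu_i$ be the $\Sigma^{-1}$-orthogonal projection of $z$ onto the span of the small modes. Then $\sum_ic_i^2/\sigma_i\le|z|^2/s$.

Sort the small modes into groups $h=0,1,\dots$ according to $4^{-h-1}\le12\sigma_i/s<4^{-h}$. Each group is decoupled by (P). If $c^{(h)}$ is the coefficient vector of group $h$, the Cauchy-Schwarz inequality gives

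$$\sum_h|c^{(h)}|\le\Big(\sum_h\frac{4^{-h}s}{12}\Big)^{1/2}\Big(\sum_i\frac{c_i^2}{\sigma_i}\Big)^{1/2}\le\frac{|z|}{3}.$$

Hence $|Pz|\le|z|/3$ and $|L^{-1}Pz|\le|z|/(3\omega)$. The vector $u=z-Pz$ therefore satisfies

$$|u|\ge\tfrac23|z|,\qquad u^T\Sigma^{-1}u\le\frac{9|u|^2}{4s},\qquad|L^{-1}u|\le\frac{|u|}{\omega}.\tag{20}$$

These vectors $u$ form a space of dimension $k$. Orthogonality to a large mode with respect to $\Sigma^{-1}$, $I$ and $L^{-2}$ imposes three linear conditions. There are fewer than $k$ conditions in total, so some unit vector $u$ of this space meets them all.

By (20), $(u,\omega)$ is a mode with variance at least $4s/9$ and semi-axis greater than $\mu_j$. Each small mode has variance below $s/12$ and semi-axis below $\mu_j/4$. Thus the new mode is large, and adding it preserves (P).

After the visit to $(j,k)$, at least $k/3$ modes satisfy $\min(\sigma_i,\mu_jw_i)\ge s_{jk}/12$. For the final family put $\Phi(\mu)=\sum_i\min(\sigma_i,\mu w_i)$. Then

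$$\Phi(\mu_j)\ge\tfrac1{12}(s_{j1}+s_{j4}+s_{j7}+\cdots)\ge K(\mu_j)/36.$$

Since $\Phi(\lambda\mu)\ge\min(1,\lambda)\Phi(\mu)$, (19) gives

$$\Phi(\mu)\ge K(\mu)/72\quad\text{for all }\mu>0.\tag{21}$$

*Step 4: Gain and bias.* Apply the DMC rule to the whole family. Lemma 2 is available, since it does not require decoupling. Fix any $t>0$, and let $\mu_*$ solve the equation in (17). By (21), $t\Phi(\mu_*/144)\ge(\mu_*/144)^2$. Lemma 2(d) and $\psi(b)\ge\min(1,b)$ then give

$$\mu_*\le297\sqrt{g(t)}.\tag{22}$$

Let $\mu_q\le\mu_*<\mu_{q+1}$. Let $\beta_j$ be the value of $\beta$ at the part of the sum $B(t)$ that comes from class $j$. Each class is decoupled, so $\beta_j\le\sqrt{g(t)}$ by Lemma 1(a) and Lemma 2(b). In addition,

$$\beta_j\le2^{2-|j-q|}\mu_*\quad\text{for }j\ne q.\tag{23}$$

For $j<q$, this follows from $\beta_j\le\mu_{j+1}\le4^{-(q-j-1)}\mu_*$.

For $j>q$, the matrix $\mu_j\sum w_iu_iu_i^T$, summed over class $j$, is feasible for $K(\mu_j)$. This is because the class is decoupled, $\mu_jw_i\le\sigma_i$, and $\sum\sigma_iu_iu_i^T\le\Sigma$. By (18) and (17), the total weight of class $j$ is thus at most

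$$K(\mu_j)/\mu_j\le2^{q-j+1}K(\mu_*)/\mu_*=2^{q-j}\mu_*/t.$$

Summing over the classes $j,j+1,\dots$ and using $a_kb_k(t)\le tx_k\le2tW_k$ proves (23).

Use $\beta_j\le\sqrt{g(t)}$ for $|j-q|\le10$, and (23) for the other classes. With (22), this yields

$$\beta(B(t))\le21\sqrt{g(t)}+\mu_*/128\le23.5\sqrt{g(t)}\quad\text{for all }t>0.$$

Finally, apply Lemma 1(c) with $\varepsilon=1/2$ and $\delta=1/1152$. For $\theta\in\mathcal V$ and $t=1/n$,

$$\Delta_n(\theta)\ge(1152-24^2)\,g(\delta t)\ge576\,\delta^2g(t)\ge\frac{\Delta_n^D}{2304\cdot297^2}\ge10^{-9}\Delta_n^D.\qquad\square$$

## V. Illustrative Example

Let $\Sigma=I$ and $F=\mathrm{diag}(1/100,1/4)$. The standing assumption of [1], $F\le nI/\mathrm{tr}\,\Sigma$, then holds for every $n\ge1$. The DMC prior ([1], (67)) designed for $n=10$ has covariance $\mathrm{diag}(8.45,1.61)$. At $n=1$ and $\theta=(10,0)^T\in\mathcal V$, its posterior mean has MSE $2.30$, while the sample mean has MSE $2$. This prior is not safe.

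For the same data, $w=(0.1,0.5)$ and (5) gives $x\approx(0.2,1.039)$. The safe prior (8) under the DMC rule has covariance approximately $\mathrm{diag}(50,1.926)$. Table I compares it with the DMC estimator redesigned for each $n$.

**TABLE I.** Fraction of the DMC gain kept by the safe prior

| $n$ | $1$ | $10$ | $\infty$ |
|---|---|---|---|
| $\Delta_n(0)/\Delta_n^D$ | $0.668$ | $0.733$ | $0.749$ |

In this example the prior covariance $F^{-1}/2$ is nearly as good, with $\eta_D=0.722$. The difference can be much larger in higher dimensions. For $M=9$, nine distinct semi-axes and $\Sigma=F^{-1/2}$, all weights equal $1$. Then $F^{-1/2}$ commutes with $\Sigma$, and (8) gives $\eta_D=(x_9/18)^2\approx0.363$, against $1/9$ for $F^{-1}/2$.

## VI. Conclusion

The method of [1] for deriving a Gaussian prior from a validation-ellipsoid can be made independent of the sample size, while preserving domination, at a cost that is bounded uniformly in the dimension. For commuting matrices, the worst-case large-sample cost has been found exactly for each number of distinct semi-axes. As that number grows, one quarter of the DMC gain and one half of the MM gain remain, and no Gaussian prior can guarantee more.

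For general matrices, the guaranteed large-sample DMC fraction lies between $1/16$ and $49/225$, and a positive absolute fraction can be kept at all sample sizes and all points of the ellipsoid simultaneously. The exact values of these last two constants remain open.

## References

[1] F. Gama, D. Casaglia, and B. Cernuschi-Frías, "Analysis and comparison of biased affine estimators," *IEEE Trans. Signal Process.*, vol. 63, 2015, doi: 10.1109/TSP.2014.2385663.

[2] B. Cernuschi-Frías, F. Gama, and D. Casaglia, "Deepest minimum criterion for biased affine estimation," *IEEE Trans. Signal Process.*, vol. 62, no. 9, pp. 2437–2449, 2014.

[3] Y. C. Eldar, "MSE bounds with affine bias dominating the Cramér-Rao bound," *IEEE Trans. Signal Process.*, vol. 56, no. 8, pp. 3824–3836, 2008.

[4] A. Benavoli, L. Chisci, and A. Farina, "Estimation of constrained parameters with guaranteed MSE improvement," *IEEE Trans. Signal Process.*, vol. 55, no. 4, pp. 1264–1274, 2007.

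[5] J. Pilz, "Minimax linear regression estimation with symmetric parameter restrictions," *J. Statist. Plan. Inference*, vol. 13, pp. 297–318, 1986.

[6] C. M. Theobald, "Generalizations of mean square error applied to ridge regression," *J. Roy. Statist. Soc. B*, vol. 36, no. 1, pp. 103–106, 1974.

[7] M. S. Pinsker, "Optimal filtering of square-integrable signals in Gaussian noise," *Probl. Inf. Transm.*, vol. 16, no. 2, pp. 120–133, 1980.

[8] L. H. Zhao, "Bayesian aspects of some nonparametric problems," *Ann. Statist.*, vol. 28, no. 2, pp. 532–552, 2000.

[9] J. O. Berger, "Selecting a minimax estimator of a multivariate normal mean," *Ann. Statist.*, vol. 10, no. 1, pp. 81–92, 1982.

[10] L. Moser, "On a problem of Cayley," *Scripta Math.*, vol. 22, pp. 289–292, 1956.

[11] Yu. A. Brudnyi and N. Ya. Krugljak, *Interpolation Functors and Interpolation Spaces*, vol. I. Amsterdam, The Netherlands: North-Holland, 1991.
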